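# Sharp Slicing Thresholds for Mutual Information Generalization Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The mutual information (MI) between learned weights and a training sample controls the generalization error, but it involves every trained coordinate. Existing sliced MI bounds reduce its dimension when the weights lie on or near a subspace drawn before training. We remove this restriction for polynomial losses and for neural networks with smooth activations, and we determine how many random projections are needed. For a bounded loss of degree $p$ in $d$ trained parameters, MI can be replaced by $k$-sliced MI once $k\gg d^{1-1/p}$. This holds for every algorithm, with the same leading constant and no distortion term. For networks of depth $L$ and width $m$ within bounded distance of their initialization, $k\gg m^{1-1/L}$ suffices, with vanishing distortion. Both thresholds are sharp: below them, an algorithm can overfit while its sliced MI tends to zero.

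## 1. Introduction

A learning algorithm cannot overfit much if its output reveals little about any single training point. Modern models have so many parameters that this dependence is hard to measure. We ask when it is enough to measure it through a few random projections of the weights.

Let $\mu$ be a distribution on a data space $\mathrm Z$, let $\mathrm W\subseteq\mathbb R^D$, and let $\ell:\mathrm W\times\mathrm Z\to\mathbb R_+$ be a loss. An algorithm $\mathcal A$ maps $S_n=(Z_1,\dots,Z_n)\sim\mu^{\otimes n}$ to a possibly random $W\in\mathrm W$. With $\tilde Z\sim\mu$ an independent test point, its *generalization error* is
$$\mathrm{gen}(\mu,\mathcal A)=\frac1n\sum_{i=1}^n\mathbb E\big[\ell(W,\tilde Z)-\ell(W,Z_i)\big].$$
Xu & Raginsky (2017) bounded it using $\mathsf I(W;S_n)$, and Bu et al. (2019) using the individual terms $\mathsf I(W;Z_i)$.

**Sliced neural networks.** Following Li et al. (2018), draw a $D\times d$ matrix $\Theta$ with orthonormal columns, independently of the data, and train only the coefficients $W'_\Theta\in\mathbb R^d$ in $W=\Theta W'_\Theta$. Write $\mathrm{gen}_d(\mu,\mathcal A')$ for the error of such an algorithm, averaged over $\Theta$. Ordinary training is the case $\Theta=\mathbf I_D$. Our starting point is the following result, where MI is computed for fixed $\Theta$.

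**Theorem 1.1** (Nadjahi et al., 2023, Theorem 2.1)**.** *If $0\le\ell\le C$, then*
$$|\mathrm{gen}_d(\mu,\mathcal A')|\le\frac1{\sqrt2}\cdot\frac Cn\sum_{i=1}^n\mathbb E_\Theta\sqrt{\mathsf I(W'_\Theta;Z_i)}.$$

Here the only way to lower the dimension of the MI term is to train fewer parameters. For Lipschitz losses, Nadjahi et al. (2023; 2024) let $W$ leave the subspace, at a cost proportional to $\mathbb E\|W-\Theta\Theta^\top W\|$. If $\Theta$ is uniform and training ignores it, this quantity is at least $(1-d/D)\mathbb E\|W\|$.

**Sliced mutual information.** For $X\in\mathbb R^d$, let $\Gamma$ be uniform among $d\times k$ matrices with orthonormal columns. The *$k$-sliced MI* (SMI) in the first argument (Goldfeld & Greenewald, 2021; Goldfeld et al., 2022) is
$$\mathsf{SI}_k(X;Y)=\mathbb E_\Gamma\,\mathsf I(\Gamma^\top X;Y)\le\mathsf I(X;Y).$$
Nadjahi et al. encounter SMI in Gaussian examples, where subspace training amounts to projecting the unconstrained solution.

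The closest subsequent work is Sefidgaran et al. (2025). They project and quantize the weights after training and apply conditional MI (Steinke & Zakynthinou, 2020) to the resulting model. One projection suffices for linear losses, and $\Theta(\sqrt n)$ projections give the rate $O(n^{-1/4})$ for generalized linear models. Other low-dimensional bounds use predictions or losses on a supersample (Harutyunyan et al., 2021; Momeni Hamaneh et al., 2026). Those statistics depend on the model and on held-out data, whereas $\Gamma$ depends on neither.

**Our contributions.** We replace the MI in Theorem 1.1 by an SMI term whose dimension is polynomially smaller, without changing the algorithm. We identify the critical dimension for polynomial losses (Theorems 2.1, 2.3 and 2.4) and for deep networks (Theorems 2.5 and 2.6). The new bound can be smaller, by an unbounded factor, than every bound that uses only the range and Lipschitz constant of the loss (Section 3).

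## 2. Sliced Generalization Bounds Without Compressibility

For $1\le k\le d$ and $p\ge1$, define
$$\kappa_p=\sqrt{\frac{(d+p)^{p-1}}{(k+p)^p}}\le\Big(\frac{d^{1-1/p}}k\Big)^{p/2}.$$

**Theorem 2.1.** *Suppose that for each $\Theta$, the output $W'_\Theta$ lies in a data-independent Euclidean ball on which every function $w'\mapsto\ell(\Theta w',z)$ is a polynomial of degree at most $p$ with values in $[0,C]$. Then for all $1\le k\le d$,*
$$|\mathrm{gen}_d(\mu,\mathcal A')|\le\Big(\frac1{\sqrt2}+30^p\kappa_p\Big)\frac Cn\sum_{i=1}^n\mathbb E_\Theta\sqrt{\mathsf{SI}_k(W'_\Theta;Z_i)}.\tag{1}$$

When $k/d^{1-1/p}\to\infty$, the prefactor tends to that of Theorem 1.1, uniformly in $p$. For fixed $p$, such a slice can be much too small to recover the weights. We use it to estimate the *loss* instead, and apply the following general bound.

For $\mathrm W\subseteq\mathbb R^d$, a *$k$-sliced estimator* is a measurable function $\hat\ell=g(\Gamma,\Xi,\Gamma^\top w,z)$, where $\Xi$ is independent auxiliary randomness.

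**Theorem 2.2.** *Let $0\le\ell\le C$. Suppose that a $k$-sliced estimator satisfies $|\mathbb E\hat\ell-\ell(w,z)|\le\beta$ and $\mathrm{Var}(\hat\ell)\le v^2$ at every $(w,z)\in\mathrm W\times\mathrm Z$. Then for every algorithm,*
$$|\mathrm{gen}(\mu,\mathcal A)|\le\Big(\frac C{\sqrt2}+2v\Big)\frac1n\sum_{i=1}^n\sqrt{\mathsf{SI}_k(W;Z_i)}+4\beta.$$

Conditioning on $\Theta$ and taking $k=d$ and $\hat\ell=\ell$ recovers Theorem 1.1. Theorem 2.2 is a short change of measure, and the work lies in constructing the estimators. For Theorem 2.1 we adapt the classical Hermite polynomial correction for Gaussian noise to random projections.

### 2.1. Optimality of the slice dimension

Both terms of the prefactor in (1) are needed.

**Theorem 2.3.** *Fix $n,d,k,p$, and take $D=d$ and $\Theta=\mathbf I_d$. If (1) holds with a prefactor $K$ for all problems satisfying the assumptions of Theorem 2.1, then*
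$$K\ge\max\{1/\sqrt2,\ 15^{-p}\kappa_p\}.$$

Below the threshold, replacing the square root by another function of SMI does not help.

**Theorem 2.4.** *Fix $p\ge2$ and let $k=o(d^{1-1/p})$. There is a sequence $\varepsilon_d\to0$ with the following property. For all large $d$ and every $n$, there are a distribution $\mu$, an algorithm with outputs in the unit ball of $\mathbb R^d$, and a degree-$p$ loss such that*
$$\mathrm{gen}(\mu,\mathcal A)\ge\frac{cC}{\sqrt{n\log p}},\qquad\sum_{i=1}^n\mathsf{SI}_k(W;Z_i)\le\varepsilon_d.$$
*Here $c>0$ is universal. On the ball, the loss takes values in $[0,C]$ and is $Cp/2$-Lipschitz.*

The exponent $1-1/p$ also appears in the query complexity of bounded polynomials (Aaronson & Ambainis, 2015) and in bounds for sums of random tensors (Bandeira et al., 2024; Aden-Ali, 2025).

### 2.2. Rate-distortion bounds for neural networks

Consider a network with $L$ layers $w=(U_1,\dots,U_L)\in\mathbb R^D$, hidden width $m$, scalar output and any input dimension. For $\|x\|\le1$ and $y$ in a finite label set, let
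$$a_1=U_1x,\qquad a_{l+1}=U_{l+1}\sigma(a_l),\qquad\ell(w,(x,y))=\phi_y(a_L).$$
Fix $R\ge1$ and an initialization $w_0$ whose layers have operator norm at most $R$. Let $\mathrm W$ be the Euclidean ball of radius $R$ around $w_0$, and set $B=(4R)^L$. We assume that $\sigma(0)=0$, that $\sigma$ and $\phi_y$ are $1$-Lipschitz on $[-B,B]$, and that $0\le\ell\le C$ on $\mathrm W$.

**Theorem 2.5.** *Let $r\ge1$ and $\delta\in[0,1]$. Suppose that polynomials $q,\psi_y$ of degree at most $r$ satisfy*
$$|\sigma(t)-q(t)|\le\delta|t|,\qquad|\phi_y(t)-\psi_y(t)|\le\delta\qquad(|t|\le B).$$
*There is a constant $A$, depending only on $L$ and $R$, such that for every algorithm, every $\eta\in(0,1]$ and every $k$ with $A\eta^{-2}r^{5L}m^{1-1/L}\le k\le D$,*
$$|\mathrm{gen}(\mu,\mathcal A)|\le\Big(\frac C{\sqrt2}+\eta\Big)\frac1n\sum_{i=1}^n\sqrt{\mathsf{SI}_k(W;Z_i)}+A\delta.\tag{2}$$

The distortion is now a univariate approximation error and does not involve the learned weights. If $\sigma$ is differentiable at $0$, the Weierstrass theorem applied to $\sigma(t)/t$ and $\phi_y$ gives $\delta\to0$ as $r\to\infty$. Hence $\eta$ and $\delta$ can both tend to zero whenever $k/m^{1-1/L}\to\infty$.

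The theorem also applies to subspace training. For fixed $\Theta$ and $k\le d$, the column space of $\Theta^\top\Gamma$ is a uniform $k$-plane, so $\mathsf{SI}_k(\Theta W'_\Theta;Z_i)=\mathsf{SI}_k(W'_\Theta;Z_i)$.

The dependence on the width is optimal at every depth.

**Theorem 2.6.** *Fix $L\ge2$. Take input dimension $m$, $\sigma=\tanh$, $\phi_y(t)=\log(1+e^{-yt})$ for $y=\pm1$, $w_0=0$ and $R=18\sqrt L$. If $k=o(m^{1-1/L})$, there is a sequence $\varepsilon_m\to0$ such that, for all large $m$ and every $n$, some $\mu$ and $\mathcal A$ satisfy*
$$\mathrm{gen}(\mu,\mathcal A)\ge\frac1{4\sqrt n},\qquad\sum_{i=1}^n\mathsf{SI}_k(W;Z_i)\le\varepsilon_m.$$

The upper bound propagates independent unbiased estimates through the layers. This idea is due to Daniely & Granot (2019), who use weight-dependent sampling to prove uniform convergence. The lower bound uses information percolation (Polyanskiy & Wu, 2018). The additional step is Lemma A.4, which compares a noisy random projection with a few sampled weights.

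## 3. Analysis of Examples

**Mean estimation and least squares.** With bounded data and weights, these losses have $p=2$, so $k\gg\sqrt d$ suffices. Let $G$ be a standard Gaussian $d\times k$ matrix and $Y=G^\top w$. Our estimator of a quadratic form $w^\top Mw$ is
$$\frac{(GY)^\top M(GY)-\|Y\|^2\,\mathrm{tr}\,M}{k(k+1)}.$$
Evaluating the form at the back-projected weights $GY/k$ would incur the bias $(w^\top Mw+\|w\|^2\mathrm{tr}\,M)/k$, which can be of order $d/k$.

**Logistic regression.** This is the case $L=1$. The logistic loss is holomorphic near $[-B,B]$, so its polynomial approximation error decays geometrically in $r$ (DeVore & Lorentz, 1993, Chapter 7). For fixed $\eta$ and $R$, (2) holds with distortion $1/n$ and $k=O(\log^5n)$, whatever the ambient dimension $D\ge k$.

**Neural networks.** The same approximation result applies to $\tanh(t)/t$. For tanh networks with logistic loss, $k=O(m^{1-1/L}\log^{5L}n)$ therefore gives distortion $1/n$. With input dimension $m$ we have $D\asymp m^2$. Up to logarithms, the MI term then has dimension $D^{1/4}$ at depth two and $D^{1/3}$ at depth three.

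**Comparison with earlier bounds.** Fix $p$ and choose $d^{1-1/p}\ll k\ll d^{1-1/(p+1)}$. Take the algorithm given by Theorem 2.4 for degree $p+1$. For every $[0,C]$-valued loss of degree $p$, the right side of (1) is $o(C/\sqrt n)$ as $d\to\infty$.

In contrast, any bound valid simultaneously for all $[0,C]$-valued, $C(p+1)/2$-Lipschitz losses is at least $cC/\sqrt{n\log(p+1)}$ for this algorithm, because one such loss has that much error. This applies to Theorem 1.1, its rate-distortion extension, conditional MI bounds on the weights, and the Wasserstein bounds of Rodríguez-Gálvez et al. (2021).

## 4. Conclusion

SMI controls the generalization error of arbitrary algorithms above the dimension $d^{1-1/p}$ for polynomial losses, and above $m^{1-1/L}$ for smooth networks. It fails below these thresholds. The improvement over Theorem 1.1 uses structure in the loss, and Theorem 2.4 with large $p$ shows that some structure is necessary whenever $k\le d^{1-\epsilon}$.

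Our constants are conservative, and the data argument $Z_i$ is not sliced. The thresholds for ReLU networks and for the classification error remain open.

## A. Postponed Proofs for Section 2

Write $(k)_r=k(k+1)\cdots(k+r-1)$, and let $\mathrm{He}_j$ be the monic Hermite polynomials for $\mathcal N(0,1)$. We use four standard facts.

- **(F1)** A symmetric multilinear form $T$ on a Euclidean space has norm $\sup_{\|w\|\le1}|T[w,\dots,w]|$ (Banach, 1938).
- **(F2)** A polynomial of degree at most $r$ bounded by $1$ on $[-1,1]$ has derivative bounded by $r^2$ there (Markov). Its modulus on the complex unit disc is at most $(1+\sqrt2)^r$ (Bernstein). See DeVore & Lorentz (1993, Chapter 4).
- **(F3)** If $F=\sum_jF_j$ is the Wiener chaos decomposition of a function of a standard Gaussian vector, then $\mathbb E\|\nabla F\|^2=\sum_jj\|F_j\|_2^2$ and $\|F\|_4^2\le\sum_j3^j\|F_j\|_2^2$ (Janson, 1997).
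- **(F4)** A $1$-Lipschitz function $\varphi$ of a uniform point of $\mathbb S^{N-1}$ satisfies $\mathbb E\exp(c_1N(\varphi-\mathbb E\varphi)^2)\le2$ for a universal $c_1>0$ (Vershynin, 2018, Theorem 5.1.4).

By polar decomposition, a standard Gaussian $d\times k$ matrix can be written $G=\Gamma\Xi$, with $\Xi$ invertible and independent of $\Gamma$. Thus every function of $(G,G^\top w,z)$ is a $k$-sliced estimator.

### A.1. Proof of Theorem 2.2

Fix $i$. Let $P$ and $Q$ be the laws of $(\Gamma,\Xi,\Gamma^\top W,Z_i)$ and $(\Gamma,\Xi,\Gamma^\top W,\tilde Z)$. Then $J:=\mathrm{KL}(P\|Q)=\mathsf{SI}_k(W;Z_i)$. Replacing $\ell$ by $\hat\ell$ changes the $i$th term of the generalization error by at most $2\beta$.

Write $\hat\ell=b+e$, where $b$ is $\hat\ell$ clipped to $[-\beta,C+\beta]$. Pinsker's inequality gives
$$|\mathbb E_Pb-\mathbb E_Qb|\le(C+2\beta)\,\mathrm{TV}(P,Q)\le C\sqrt{J/2}+2\beta.$$
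At each $(w,z)$, the mean $\mathbb E\hat\ell$ lies in the clipping interval, so $|e|\le|\hat\ell-\mathbb E\hat\ell|$. Hence $\mathbb E_Pe^2$ and $\mathbb E_Qe^2$ are at most $v^2$. By Cauchy–Schwarz and the inequality $\int(\sqrt{dP}-\sqrt{dQ})^2\le J$,
$$|\mathbb E_Pe-\mathbb E_Qe|=\Big|\int e\,(\sqrt{dP}+\sqrt{dQ})(\sqrt{dP}-\sqrt{dQ})\Big|\le2v\sqrt J.$$
Add these bounds and average over $i$. ∎

### A.2. Proof of Theorem 2.1

For a polynomial $f$, let $\mathcal Hf(x)=\mathbb Ef(x+\mathrm i\xi)$ with $\xi$ standard Gaussian. This operator sends each monomial to the corresponding product of Hermite polynomials. If $f$ is homogeneous of degree $j$, then $\mathcal Hf$ is therefore its $j$th chaos component.

**Lemma A.1.** *Let $f$ be a homogeneous polynomial of degree $r\ge1$ with $|f|\le1$ on the unit ball of $\mathbb R^d$. For $Y=G^\top w$, set*
$$\hat f=\frac{\|Y\|^r}{(k)_r}\,\mathcal Hf\Big(\frac{GY}{\|Y\|}\Big),$$
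*with $\hat f=0$ if $Y=0$. For $\|w\|\le1$, we have $\mathbb E\hat f=f(w)$ and $\mathrm{Var}(\hat f)\le r\,64^r\kappa_r^2$.*

*Proof.* By homogeneity, assume $\|w\|=1$. Put $\chi=\|Y\|$. Since $G=wY^\top+(\mathbf I-ww^\top)G$ with independent summands,
$$GY/\|Y\|=\chi w+\zeta,$$
where $\zeta$ is standard Gaussian on $w^\perp$ and independent of $\chi$.

Let $T$ be the symmetric form of $f$. For $u\in w^\perp$, let $f_j(u)$ be $T$ evaluated at $j$ copies of $u$ and $r-j$ copies of $w$. The binomial expansion gives
$$(k)_r\hat f=\chi^r\sum_{j=0}^r\binom rj\mathrm{He}_{r-j}(\chi)\,\mathcal Hf_j(\zeta).\tag{3}$$
The variables $\mathcal Hf_j(\zeta)$ are orthogonal, and $\mathcal Hf_0=f(w)$.

*Mean.* The density of $\chi$ is proportional to $t^{k-1}e^{-t^2/2}$ on $(0,\infty)$. Using $\mathrm{He}_r(t)e^{-t^2/2}=(-\partial_t)^re^{-t^2/2}$ and integrating by parts $r$ times gives $\mathbb E[\chi^r\mathrm{He}_r(\chi)]=(k)_r$. All boundary terms vanish. Hence $\mathbb E\hat f=f(w)$.

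*Variance.* By (F1), $\|\nabla f_j(u)\|\le j\|u\|^{j-1}$. For $1\le j\le r$, (F3) then gives
$$\mathbb E(\mathcal Hf_j(\zeta))^2\le j\,\mathbb E\|\zeta\|^{2j-2}\le j(d+2r)^{j-1}.\tag{4}$$
Jensen's inequality gives $\mathrm{He}_l(t)^2\le\mathbb E(t^2+\xi_1^2)^l$ for $\xi_1\sim\mathcal N(0,1)$. Comparing with the moments of a chi-square variable with $k+1$ degrees of freedom, we obtain for $0\le j\le r$
$$\mathbb E[\chi^{2r}\mathrm{He}_{r-j}(\chi)^2]\le\prod_{l=0}^{2r-j-1}(k+1+2l)\le\frac{M\,(k)_r^2}{(k+2r)^j},\tag{5}$$
where
$$M=\prod_{a=0}^{r-1}\frac{(k+1+4a)(k+3+4a)}{(k+a)^2}\le(1+3\tau)^{2r},\qquad\tau=\frac r{k+r-1}\le1.$$
Thus $M\le16^r$. By convexity in $\tau$, also $M-1\le16^r\tau\le2r\,16^r\kappa_r^2$, where we used $\kappa_r^2\ge1/(k+r)$.

Since $k\le d$, we have $(d+2r)^{j-1}/(k+2r)^j\le\kappa_r^2$ for $1\le j\le r$. Combining (3)–(5) with $\sum_jj\binom rj^2=\frac r2\binom{2r}r\le r4^{r-1}$ yields
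$$\mathrm{Var}(\hat f)\le16^r\kappa_r^2\,(2r+r4^{r-1})\le r\,64^r\kappa_r^2.\qquad∎$$

*Proof of Theorem 2.1.* Condition on $\Theta$. Translation and scaling preserve SMI, so we may assume that the ball is the unit ball. Fix $z$, and split $f=2\ell(\Theta\,\cdot,z)/C-1$ into homogeneous parts. Applying (F2) and Cauchy's estimate to $t\mapsto f(tw)$ shows that each part is bounded by $(1+\sqrt2)^p$ on the ball.

Keep the constant part and estimate the others by Lemma A.1. The result is unbiased. It is linear in the coefficients of $f$, hence measurable in $z$. For $r\le p$,
$$\kappa_r^2\le\kappa_p^2\Big(\frac{k+p}{k+r}\Big)^r\le e^{p-r}\kappa_p^2.$$
Using $\sqrt r\le(3/2)^{r-1}$, the standard deviation of the estimator of $f$ is at most
$$(1+\sqrt2)^p\kappa_p\sum_{r=1}^p8\cdot12^{r-1}2^{p-r}\le\big(12(1+\sqrt2)\big)^p\kappa_p\le30^p\kappa_p.$$
Apply Theorem 2.2 with $\beta=0$ and $v=30^p\kappa_pC/2$, then average over $\Theta$. ∎

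### A.3. Proofs of Theorems 2.3 and 2.4

Let $\mu$ be uniform on $\{\pm1\}$ and $\bar Z=\frac1n\sum_iZ_i$. Take $\ell(w,z)=\frac C2(1-zh(w))$, where $|h|\le1$ on the unit ball. Then
$$\mathrm{gen}(\mu,\mathcal A)=\tfrac C2\,\mathbb E[\bar Zh(W)].\tag{6}$$
Let $\nu$ be the uniform law on $\mathbb S^{d-1}$. Function norms in this subsection refer to $\nu$. Let $\Pi_\Gamma$ denote conditional expectation under $\nu$ given $\Gamma^\top w$. It averages over the orthogonal maps that fix the columns of $\Gamma$.

**Lemma A.2.** *Let $H$ be a centered Gaussian random homogeneous polynomial of degree $p$, with variance $1$ at every point of the sphere. Then $\mathbb E\|H\|_\infty^2\le20d\log(1+4p)\le33pd$.*

*Proof.* By (F1), $H$ is $p\|H\|_\infty$-Lipschitz on the ball. Hence $\|H\|_\infty$ is at most twice the maximum of $|H|$ over a $1/(2p)$-net of the sphere. Such a net exists with $N\le(1+4p)^d$ points. Since $\mathbb Ee^{H(w)^2/4}=\sqrt2$, Jensen's inequality gives $\mathbb E\|H\|_\infty^2\le16\log(\sqrt2N)$. ∎

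*Proof of Theorem 2.3.* First take $h(w)=w_1$, and let $W=\pm e_1$ with probabilities $(1\pm t\bar Z)/2$. The error is $Ct/(2n)$, while $\mathsf I(W;Z_i)=(1+o(1))t^2/(2n^2)$ as $t\downarrow0$. Thus $K\ge1/\sqrt2$. This settles the case $k=d$, where $\kappa_p\le1$.

Now let $k<d$, and let $\mathcal Y$ be the space of homogeneous harmonic polynomials of degree $p$. The operator $\mathbb E_\Gamma\Pi_\Gamma$ is self-adjoint and commutes with the irreducible action of $O(d)$ on $\mathcal Y$. It therefore acts as the scalar $\lambda=\mathrm{rank}(\Pi_\Gamma|_{\mathcal Y})/\dim\mathcal Y$.

To compute the rank, write $w=(x,y)\in\mathbb R^k\times\mathbb R^{d-k}$. An invariant polynomial has the form $\sum_jq_j(x)\|y\|^{2j}$. It is harmonic exactly when
$$\Delta q_j+(2j+2)(2j+d-k)q_{j+1}=0\quad\text{for all }j.$$
So the degree-$p$ form $q_0$ is arbitrary and determines the rest, and the rank is $(k)_p/p!$. The case $k=d-1$ shows that $\dim\mathcal Y\ge(d-1)_p/p!$. Consequently
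$$\lambda\le\frac{(k)_p}{(d-1)_p}\le\Big(\frac{k+p+1}{d+p}\Big)^p\le\Big(\frac32\cdot\frac{k+p}{d+p}\Big)^p.$$

Apply Lemma A.2 to an isotropic Gaussian element of $\mathcal Y$, normalized so that $\mathbb E\|H\|_2^2=1$. It yields $h\in\mathcal Y$ with $\|h\|_\infty=1$ and $\|h\|_2^2\ge1/(33pd)$.

Draw $W$ with density $1+\bar Zh$ with respect to $\nu$. By (6), the error is $C\|h\|_2^2/(2n)$. The marginal law of $W$ is $\nu$, and its density given $Z_i=z$ is $1+zh/n$. Bounding KL by $\chi^2$ gives
$$\mathsf{SI}_k(W;Z_i)\le n^{-2}\,\mathbb E_\Gamma\|\Pi_\Gamma h\|_2^2=n^{-2}\lambda\|h\|_2^2.$$
Therefore
$$K^2\ge\frac{\|h\|_2^2}{4\lambda}\ge\frac{(2/3)^p}{132p}\kappa_p^2\ge15^{-2p}\kappa_p^2.\qquad∎$$

In the remaining lower bounds, $s$ is the sign of $\bar Z$, with ties broken by a fair coin. Hölder's inequality gives
$$\mathbb E[s\bar Z]=\mathbb E|\bar Z|\ge(\mathbb E\bar Z^2)^{3/2}(\mathbb E\bar Z^4)^{-1/2}\ge(3n)^{-1/2}.\tag{7}$$
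If $W$ depends on the data only through $s$, then independence of the $Z_i$ and data processing give
$$\sum_i\mathsf{SI}_k(W;Z_i)\le\mathsf{SI}_k(W;S_n)\le\mathsf{SI}_k(W;s).\tag{8}$$

*Proof of Theorem 2.4.* We use the second moment method for the spherical $p$-spin model.

*Step 1: overlaps.* Let $U,U'\sim\nu$ share the same projection $\Gamma^\top U$ and be conditionally independent given it. Their inner product is
$$Q_k=\rho+(1-\rho)Q',$$
where $\rho=\|\Gamma^\top U\|^2$ has mean $k/d$, and $Q'$ is distributed as a coordinate of a uniform point of $\mathbb S^{d-k-1}$. The case $k=0$ corresponds to independent $U,U'$.

We have $|Q_k-k/d|\le|\rho-k/d|+|Q'|$. By (F4) and Cauchy–Schwarz, there is a universal $c_0>0$ such that
$$\mathbb E\exp\big(c_0d(Q_k-k/d)^2\big)\le2\qquad(0\le k\le d/2).$$
Set $b^2=c_0d/128$. Distinguishing whether $|Q_k|\le2k/d$ gives $|Q_k|^p\le(2k/d)^p+4(Q_k-k/d)^2$. Since $d(k/d)^p\to0$, the variables $e^{b^2Q_k^p}$ and $e^{b^2Q_0^p}$ are bounded in $L^{32}$. Moreover $\mathbb Ee^{b^2Q_0^p}\le2^{1/32}\le1+1/32$.

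Next, $d^{1/p}\rho\to0$ in probability. So $d^{1/p}Q_k$ and $d^{1/p}Q_0$ have the same limit in law, namely $\mathcal N(0,1)$ if $p=2$ and $0$ if $p>2$. By uniform integrability,
$$\Delta_d:=\mathbb Ee^{b^2Q_k^p}-\mathbb Ee^{b^2Q_0^p}\longrightarrow0.$$

*Step 2: choice of the polynomial.* Let $H(w)=\langle\mathbf T,w^{\otimes p}\rangle$, where $\mathbf T$ has independent standard Gaussian entries. Put $F_\pm=e^{\pm bH-b^2/2}$ and $N_\pm=\int F_\pm\,d\nu$. On the sphere, $\mathbb E[F_\pm(w)F_\pm(w')]=e^{b^2\langle w,w'\rangle^p}$. Hence
$$\mathbb EN_\pm=1,\qquad\mathrm{Var}(N_\pm)\le\tfrac1{32},\qquad\mathbb E\|\Pi_\Gamma F_\pm-N_\pm\|_2^2=\Delta_d.$$
By Chebyshev's inequality, Markov's inequality and Lemma A.2, each of the following fails with probability at most $1/4$:
$$\min_\pm N_\pm\ge\tfrac12,\qquad\sum_\pm\mathbb E_\Gamma\|\Pi_\Gamma F_\pm-N_\pm\|_2^2\le8\Delta_d,\qquad\|H\|_\infty^2\le80d\log(1+4p).$$
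Fix $H$ satisfying all three. Let $h=H/\|H\|_\infty$, which is $p$-Lipschitz on the ball by (F1).

*Step 3: the algorithm.* Let $dP_\pm=(F_\pm/N_\pm)\,d\nu$, and draw $W\sim P_s$. Use the projection of $\nu$ as a reference measure and bound KL by $\chi^2$. This gives
$$\mathsf{SI}_k(W;s)\le\frac12\sum_\pm N_\pm^{-2}\,\mathbb E_\Gamma\|\Pi_\Gamma F_\pm-N_\pm\|_2^2\le16\Delta_d.$$
By (8), we may take $\varepsilon_d=16\Delta_d$. For large $d$,
$$\pm b\,\mathbb E_{P_\pm}H=\mathrm{KL}(P_\pm\|\nu)+b^2/2+\log N_\pm\ge b^2/4.$$
By (6) and (7), the error is at least $Cb/(8\|H\|_\infty\sqrt{3n})\ge cC/\sqrt{n\log p}$. ∎

### A.4. Proof of Theorem 2.5

**Lemma A.3.** *Let $f$ be a polynomial of degree at most $r$ with $|f|\le2B$ on $[-B,B]$. Let $X$ be a random vector whose mean $a$ has coordinates in $[-B,B]$ and whose covariance satisfies $\Sigma\preceq v\mathbf I$, where $r^4v\le1/2$. There is a function of $r$ independent copies of $X$, depending only on $f$ and $r$, with mean $f(a)$ coordinatewise and covariance at most $8B^2r^4v\,\mathbf I$.*

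*Proof.* Replace each monomial $t^j$ of $f$ by the average of all products of $j$ distinct variables among $t_1,\dots,t_r$. The resulting polynomial is symmetric, is affine in each variable, and equals $f$ on the diagonal. Its expansion around $(t,\dots,t)$ is therefore
$$\sum_{J\subseteq[r]}\alpha_{|J|}(t)\prod_{l\in J}(t_l-t),\qquad\binom rj\alpha_j(t)=\frac{f^{(j)}(t)}{j!}.$$
Apply it coordinatewise to the copies of $X$. The mean is $f(a)$. Different sets $J$ give uncorrelated terms, so the covariance is
$$\sum_{j=1}^r\binom rj\,\mathrm{diag}(\alpha_j(a))\,\Sigma^{\odot j}\,\mathrm{diag}(\alpha_j(a)).$$
The entrywise power $\Sigma^{\odot j}$ is a principal submatrix of $\Sigma^{\otimes j}$, so its norm is at most $v^j$. By (F2), $|f^{(j)}|\le2Br^{2j}$ on $[-B,B]$. The covariance thus has norm at most $4B^2\sum_{j\ge1}(r^4v)^j\le8B^2r^4v$. ∎

*Proof of Theorem 2.5.* Take $A=16R^2L(18B^4)^L$.

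*Step 1: approximation.* Let $\tilde a_l$ be the preactivations obtained by replacing $\sigma$ with $q$. Every layer has operator norm at most $2R$, and $|q(t)|\le2|t|$ on $[-B,B]$. By induction, $\|a_l\|,\|\tilde a_l\|\le(4R)^l/2$ and $\|q(\tilde a_l)\|\le B$. Also
$$\|\tilde a_{l+1}-a_{l+1}\|\le2R\big(\|\tilde a_l-a_l\|+\delta B\big).$$
Hence $|\tilde a_L-a_L|\le\delta B^2$, and $|\psi_y(\tilde a_L)-\ell|\le2B^2\delta$. We now estimate $\psi_y(\tilde a_L)$ without bias.

*Step 2: the estimator.* Take $N=r+\dots+r^L\le Lr^L$ disjoint blocks of columns of $G$, each of size $k'=\lfloor k/N\rfloor\ge k/(2N)$. A block $G'$ gives the estimate
$$\hat w=w_0+G'G'^\top u/k',\qquad u=w-w_0.$$
It has mean $w$ and covariance
$$(\|u\|^2\mathbf I+uu^\top)/k'\preceq\epsilon\mathbf I,\qquad\epsilon=4R^2Lr^L/k.$$
Set $\hat a_1=\hat U_1x$. From $r$ independent copies of $\hat a_l$, form the estimate $\hat h_l$ of $q(\tilde a_l)$ given by Lemma A.3. Set $\hat a_{l+1}=\hat U_{l+1}\hat h_l$, using a fresh block for $\hat U_{l+1}$.

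Finally, apply the lemma to $\psi_y-\phi_y(0)$ and $r$ copies of $\hat a_L$, and add $\phi_y(0)$. This defines $\hat\ell$ and uses exactly $N$ blocks. By independence, $\mathbb E\hat a_l=\tilde a_l$ and $\mathbb E\hat\ell=\psi_y(\tilde a_L)$.

*Step 3: variance.* Define $v_l=\epsilon[9B^4r^4(1+\epsilon m)]^{l-1}$. The assumption on $k$ gives
$$\epsilon m^{1-1/L}\le\tfrac14\eta^2(18B^4r^4)^{-L}\le1.$$
In particular $1+\epsilon m\le2m^{1/L}$, and so
$$8B^2r^4v_L\le\epsilon m^{1-1/L}(18B^4r^4)^L\le\eta^2/4.\tag{9}$$
Thus $r^4v_l\le1/2$ for all $l\le L$.

We claim that $\mathrm{Cov}(\hat a_l)\preceq v_l\mathbf I$. This holds for $l=1$ because $\|x\|\le1$. If it holds for $l$, then $\mathrm{Cov}(\hat h_l)\preceq v'\mathbf I$ with $v'=8B^2r^4v_l$, and $\mathbb E\|\hat h_l\|^2\le B^2+mv'$. For a unit vector $\theta$, conditioning on $\hat h_l$ gives
$$\mathrm{Var}(\theta^\top\hat U_{l+1}\hat h_l)\le\epsilon(B^2+mv')+4R^2v'\le v_{l+1},$$
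where we used $\epsilon\le v_l$ and $4R^2\le B^2$. This proves the claim.

Lemma A.3 and (9) give $\mathrm{Var}(\hat\ell)\le\eta^2/4$. Apply Theorem 2.2 with $v=\eta/2$ and $\beta=2B^2\delta$, noting that $8B^2\le A$. ∎

### A.5. Proof of Theorem 2.6

Fix a probability vector $\pi$ on $[D]$. We compare two channels on the finite set of unit vectors $u$ with $u_a^2=\pi_a$ for all $a$.

- The channel $\mathsf K_1$ outputs $(g,y)$, where $g\sim\mathcal N(0,\mathbf I_D)$, $y=(\langle g,u\rangle+\sqrt{35}\,\zeta)/6$, and $\zeta\sim\mathcal N(0,1)$ is independent.
- The channel $\mathsf K_2$ draws $J\ge1$ with $\mathbb P(J=j)=2^{-j}$, then draws indices $a_1,\dots,a_J$ independently from $\pi$. It outputs the indices and $\mathrm{sign}(u_{a_1}\cdots u_{a_J})$.

**Lemma A.4.** *For any joint law of $(s,u)$, $k$ conditionally independent outputs of $\mathsf K_1$ carry no more information about $s$ than $k$ such outputs of $\mathsf K_2$.*

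*Proof.* Let $P,Q$ be input laws, and set $\Delta_j=\mathbb E_Pu^{\otimes j}-\mathbb E_Qu^{\otimes j}$. With $t=\langle g,u\rangle$, Mehler's formula expresses the output density of $\mathsf K_1$ relative to the standard Gaussian measure as
$$F_u=\frac6{\sqrt{35}}\exp\Big(\frac{12ty-t^2-y^2}{70}\Big)=\sum_{j\ge0}6^{-j}\frac{\mathrm{He}_j(t)\mathrm{He}_j(y)}{j!}.$$
Let $F_P,F_Q$ be the corresponding mixtures. The component of $F_P-F_Q$ in chaos $2j$ has squared norm $36^{-j}\|\Delta_j\|^2$. Also $F_u^{-2}\le e^{(t^2+y^2)/5}$, whose Gaussian mean is $5/3$. By convexity, $\|1/F_Q\|_2\le2$. Cauchy–Schwarz and (F3) give
$$\chi^2(P\mathsf K_1\|Q\mathsf K_1)\le2\|F_P-F_Q\|_4^2\le2\sum_{j\ge1}4^{-j}\|\Delta_j\|^2.$$
The $\chi^2$ divergence between two laws on $\{\pm1\}$ is at least the squared difference of their means. Averaging this over the indices gives
$$\chi^2(P\mathsf K_2\|Q\mathsf K_2)\ge\sum_{j\ge1}2^{-j}\|\Delta_j\|^2\ge\chi^2(P\mathsf K_1\|Q\mathsf K_1).$$
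As in Makur & Polyanskiy (2016), this comparison for all $P,Q$ implies the same comparison for KL, because
$$\mathrm{KL}(P\|Q)=\int_0^1\chi^2\big(P\,\|\,(1-\tau)P+\tau Q\big)\frac{d\tau}\tau.$$
Now replace the $k$ outputs one at a time. Given the other outputs $O$, the information added by a channel $\mathsf K$ is $\mathbb E\,\mathrm{KL}(P_{u|s,O}\mathsf K\|P_{u|O}\mathsf K)$. So no replacement of $\mathsf K_1$ by $\mathsf K_2$ decreases the total information. ∎

*Proof of Theorem 2.6.* Let the input be $x=e_1$ and the label be a uniform sign. We identify $Z_i$ with its label, and let $s$ be the majority as before. Here $D=(L-1)m^2+m$.

*Step 1: a planted network.* Draw $v_1,\dots,v_{L-1}$ independently and uniformly from $\{\pm m^{-1/2}\}^m$. Put $v_0=e_1$ and $v_L=s\in\mathbb R$. Let $w^*$ have layers $v_lv_{l-1}^\top$. Then $u=w^*/\sqrt L$ is a unit vector whose squared coordinates $\pi_a$ are deterministic.

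View the nonzero weights as the edges of a graph whose vertices are the active input, the hidden units and the output. Edges at the input or output have $\pi_a=1/(Lm)$, and all others have $\pi_a=1/(Lm^2)$. Give the input the sign $+1$, each hidden unit the sign of its entry in $v_l$, and the output the sign $s$. The sign of a weight is the product of the signs at its endpoints.

*Step 2: percolation.* In total, $k$ uses of $\mathsf K_2$ draw $T$ edges, independently of $(s,u)$, with $\mathbb ET=2k$. Reveal the sign of each drawn edge. Suppose that these edges do not connect the input to the output. Flipping all vertex signs in the output's component then preserves both the prior and the observations, and it flips $s$. The information about $s$ is therefore at most $\log2$ times the probability of connection.

A self-avoiding path from the input to the output has $j\ge L$ edges, and there are at most $(Lm)^{j-1}$ such paths of length $j$. Given $T$, each is fully drawn with probability at most $T^j(Lm)^{-2}(Lm^2)^{-(j-2)}$. For $T\le m/2$, the conditional probability of connection is thus at most
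$$\sum_{j\ge L}\frac{T^j}{m^{j-1}}\le\frac{2T^L}{m^{L-1}}.$$
Since $T/m^{1-1/L}\to0$ in probability, the probability of connection tends to zero. By Lemma A.4, with $\zeta\sim\mathcal N(0,\mathbf I_k)$,
$$\mathsf I\big(s;\,G^\top w^*+\sqrt{35L}\,\zeta\mid G\big)\longrightarrow0.\tag{10}$$

*Step 3: the algorithm.* Let $\tilde W=w^*+\sqrt{70L/D}\,\xi$ with $\xi\sim\mathcal N(0,\mathbf I_D)$. Since
$$\mathbb E\|G^\top G/D-\mathbf I_k\|_F^2=k(k+1)/D\to0,$$
the event $G^\top G\succeq(D/2)\mathbf I_k$ has probability tending to one. On this event, $G^\top\tilde W$ can be simulated from the observation in (10) by adding Gaussian noise. Off it, the information about $s$ is at most $\log2$. Hence $\mathsf{SI}_k(\tilde W;s)\to0$.

Output $W=\tilde W$ if $\|\xi\|\le2\sqrt D$ and every layer of $\xi$ has operator norm at most $3\sqrt m$. Otherwise output $W=w^*$. Then $\|W\|\le18\sqrt L$, and $\mathbb P(W\ne\tilde W)\to0$ by the standard Gaussian norm bounds (Vershynin, 2018, Theorem 3.1.1 and Corollary 7.3.3).

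If the two conditional laws of an observation given the uniform bit $s$ are at total variation distance $\tau$, then its information about $s$ lies between $\tau^2/2$ and $\tau\log2$. Passing from $\Gamma^\top\tilde W$ to $\Gamma^\top W$ changes $\tau$ by at most $2\,\mathbb P(W\ne\tilde W)$. Therefore $\varepsilon_m:=\mathsf{SI}_k(W;s)\to0$. This quantity does not depend on $n$, and (8) gives the information bound.

*Step 4: overfitting.* For $v\in\{\pm m^{-1/2}\}^m$, we have $\tanh(tv)=\sqrt m\tanh(t/\sqrt m)\,v$. The network $w^*$ therefore outputs $s+o(1)$. Its layers have operator norm $1$, and those of $W$ differ from them by at most $3\sqrt{70L/m}$. So $W$ also outputs $a_L=s+o(1)$, uniformly over all realizations.

Finally, $\phi_y(t)=\log(2\cosh(t/2))-yt/2$. By (7), for all large $m$,
$$\mathrm{gen}(\mu,\mathcal A)=\tfrac12\,\mathbb E[\bar Za_L]\ge\big(\tfrac12-o(1)\big)\,\mathbb E|\bar Z|\ge\frac1{4\sqrt n}.\qquad∎$$
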